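# Exact Over-the-Air Aggregation with Random Back-Offs: The Capacity and Delay Costs of Causal Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated edge learning, devices are scheduled before their energy cost is known, and some later back off. We study what this causality costs when a server must recover the exact sum of $N$ updates, and each device backs off in each round with probability $\varepsilon$, independently of the data and of all other back-offs. If a round's back-offs are learned only after the round, the capacity of the binary modulo-sum channel is at most $2\ln(1+\varepsilon^{-1/2})/\ln N$, for all codes, delays and feedback strategies. Retransmission attains this bound as $N\to\infty$, up to a factor that tends to one as $\varepsilon\to0$. For the Gaussian channel with signal-to-noise ratio $P\ge16$, $N\ge2$ and $\varepsilon\le1/2$, the capacity is $\min\{\log P,\ \log(1/\varepsilon)\log(NP)/\log N\}$ up to universal constant factors. Knowing the current back-offs removes the capacity loss, but delay remains. On the binary channel without output feedback, for fixed $\varepsilon$ and any fixed rate in $(0,1-\varepsilon)$, such an online scheduler needs $e^{\Theta(N)}$ rounds, even with nonlinear codes. An offline scheduler needs $\Theta(\log N)$.

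**Index Terms:** Over-the-air computation, federated edge learning, dynamic scheduling, computation capacity, delay.

## I. Introduction

Federated edge learning repeatedly asks a parameter server (PS) for the sum of vectors held by wireless devices. Over-the-air computation obtains this sum from the superposition of simultaneous transmissions [2]–[4]. Its appeal is that the air time need not grow with the number of devices.

Sun, Zhou, Niu and Gündüz [1] identified two causality obstacles that arise when the devices have limited energy. The scheduler does not know future states. It does not know the present state either, because it decides before the local computation that determines the transmit energy. Their algorithm schedules on estimates, and lets a device back off when the true cost is too high. They bound its gap to an offline schedule for a surrogate loss and uncoded transmission. This leaves open whether either obstacle is fundamental, or whether a better code removes it.

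Limits of learning over a Gaussian multiple-access channel (MAC) with always-available devices are studied in [5], [6]. For fading channels, Jeon and Jung [7] use current channel knowledge to obtain a long-term computation rate that does not vanish as $N$ grows. The closest work is that of Khisti, Hern and Narayanan [8], on the modulo-sum of two users over an erasure MAC. Without feedback, they improve on the cut-set bound by exchanging state patterns. With state feedback, they give a retransmission scheme, and their upper bound is the cut-set bound. Secure aggregation with dropouts [9] asks only for the sum over the surviving users. Online disjoint set cover [10] is an uncoded, adversarial relative of our delay problem.

We show that, for exact aggregation with independent back-offs, both obstacles are fundamental. The main contributions are the following.

1) We prove a converse for scheduling before the back-offs are known. It holds on the binary and Gaussian channels, for all codes with feedback. To our knowledge, it is the first bound below the cut-set bound for this problem with feedback.

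2) We give matching schemes. They determine the Gaussian capacity up to constant factors for $N\ge2$, $\varepsilon\le1/2$ and $P\ge16$. They also give the exact leading term on both channels when $\varepsilon\to0$, $N$ is a non-integer power of $1/\varepsilon$, and $P$ is a power of $1/\varepsilon$ with exponent at least one.

3) On the binary channel without output feedback, we show that a scheduler that sees the present needs exponential delay at every fixed positive rate below $1-\varepsilon$. Logarithmic delay suffices offline, so the gap is doubly exponential.

Section II gives the model, Section III the converse, and Section IV the schemes and capacities. Section V treats delay, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Overview

There are $N$ devices and $T$ rounds, each of $s$ channel uses. Device $n$ holds an update $W_n$ of $k\ge1$ bits. The updates are independent and uniform. Let $S_{n,t}=0$ if device $n$ backs off in round $t$, and $S_{n,t}=1$ if it is active. The states are i.i.d. and independent of the updates, with
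$$\Pr(S_{n,t}=0)=\varepsilon\in(0,1).$$
This models the back-off rule of [1] when it is triggered by independent channel observation errors. It also models blockage and missed computation deadlines.

We write $S_t=(S_{n,t})_n$, $S^t=(S_1,\dots,S_t)$, $S=S^T$ and $W_{\mathcal B}=(W_n)_{n\in\mathcal B}$. Entropies are in bits, $\log$ is base two, and $h_2$ is the binary entropy function.

### B. Aggregation Over the Air

In round $t$ the PS receives
$$Y_t=\sum_{n=1}^N S_{n,t}X_{n,t}+Z_t. \tag{1}$$

*Gaussian channel.* Signals lie in $\mathbb R^s$, and the $Z_t$ are independent standard Gaussian vectors. Each device obeys the energy budget $\sum_tS_{n,t}\|X_{n,t}\|^2\le sTP$. Updates lie in $\{0,\dots,2^b-1\}^d$, so $k=bd$. The PS must recover their integer sum. Let $U$ be this sum modulo $2^b$.

*Binary channel.* Signals lie in $\mathbb F_2^s$, $Z_t=0$, and the PS must recover $U=\sum_nW_n\in\mathbb F_2^k$. This is an $N$-user version of the channel in [8]. It describes a physical layer that delivers modulo sums reliably.

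### C. Problem Formulation

The input $X_{n,t}$ is any function of $W_n$, the past outputs $Y^{t-1}$, independent shared randomness $\Omega$, and one of the following:

- $S^{t-1}$, for an **early** code, which decides before the back-offs are known;
- $S^t$, for an **online** code;
- $S^T$, for an **offline** code.

A code has *no output feedback* if its inputs do not depend on $Y^{t-1}$. The decoder sees $(Y,S,\Omega)$, where $Y=Y^T$.

Leaving a device unscheduled means setting $X_{n,t}=0$. An early code may also let each device know its own current state, since $X_{n,t}$ matters only when $S_{n,t}=1$.

The rate is $R=k/(sT)$, and $\delta$ denotes the error probability. The capacity is the supremum of the rates attainable with arbitrarily small $\delta$, over all $s$, $T$ and update sizes. The early capacities of the two channels are denoted by $C_{\rm G}$ and $C_{\rm B}$.

The model includes complete training protocols. For the heterogeneous losses $\frac12\|w-2^{-b}W_n\|^2$, any model at sup-norm distance less than $2^{-b}/(2N)$ from the global minimizer determines $\sum_nW_n$. The Gaussian converse therefore also limits high-accuracy training on these losses.

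## III. Converse Analysis for Early Scheduling

Fix an early code. Let $\kappa=1/2$ on the Gaussian channel and $\kappa=0$ on the binary channel. Define
$$\phi=\delta R+\frac{h_2(\delta)}{sT},\qquad \eta_N=\sum_{i=1}^N\frac1i,\qquad \Gamma=2\ln\big(1+\varepsilon^{-1/2}\big).$$
Fano's inequality gives $H(U\mid Y,S,\Omega)\le sT\phi$. For a set of devices $\mathcal B$, put
$$F(\mathcal B)=I(W_{\mathcal B};Y,U\mid W_{\mathcal B^c},S,\Omega).$$
Let $f(x)=\mathbb E F(\mathcal B)/(sT)$, where $\mathcal B$ contains each device independently with probability $x$.

**Lemma 1.** *The function $f$ is nondecreasing and concave, and $f(0)=0$. On the binary channel, $f(x)\le1+\phi$. On the Gaussian channel, for $x<1$,*
$$f(x)\le\frac12\log\Big(1+\frac{NPx}{1-x}\Big)+\phi .$$

*Proof:* See Appendix A.

The next lemma is the main step. Roughly, it says that $f$ must grow by $R$ whenever the set grows by a factor $1/\varepsilon$.

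**Lemma 2.** *Let $\beta_1\in(0,1)$ and $\beta_0=\varepsilon(1-\beta_1)$. For all $x\in[0,1]$,*
$$f(x)-f(\beta_0x)+f\big((\beta_0+\beta_1)x\big)-f(\beta_1x)\ \ge\ (R-\phi-\kappa)\big(1-(1-x)^N\big). \tag{2}$$

*Proof:* See Appendix A.

Like [8], the proof replaces the true states by others with the same law. Here the replacement is made one round at a time, keeping the true past, so it remains valid under feedback.

**Theorem 1.** *For all $N\ge1$, $\varepsilon\in(0,1)$ and $P>0$,*
$$C_{\rm B}\le\frac{\Gamma}{\eta_N},\qquad C_{\rm G}\le\frac12+\frac{\Gamma}{\eta_N-\ln2}\cdot\frac12\log(1+NP).$$

*Proof:* For $0<c<c'\le1$ and $0<x_0\le1$,
$$\int_0^{x_0}\frac{f(c'x)-f(cx)}{x}\,dx=\int_{cx_0}^{c'x_0}\frac{f(x)}x\,dx\le f(x_0)\ln\frac{c'}c .$$
Take $\beta_1=\sqrt\varepsilon/(1+\sqrt\varepsilon)$, so that $\ln(1/\beta_0+1/\beta_1)=\Gamma$. Integrating (2) against $dx/x$ gives
$$(R-\phi-\kappa)\int_0^{x_0}\frac{1-(1-x)^N}{x}\,dx\le\Gamma f(x_0). \tag{3}$$
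The integral equals $\eta_N$ for $x_0=1$, and is at least $\eta_N-\ln2$ for $x_0=1/2$. Apply Lemma 1 with these two choices and let $\delta\to0$. ∎

## IV. Aggregation Algorithms

### A. Early Scheduling

On the binary channel we use retransmission. Split the updates into blocks of $s$ bits. Each device sends the current block until it has been active once. When all have done so, the PS adds the outputs and moves to the next block.

A block takes the maximum of $N$ geometric numbers of rounds. Each of these is the ceiling of an exponential variable with rate $\ln(1/\varepsilon)$. The law of large numbers therefore gives
$$C_{\rm B}\ge\frac1{\sum_{l\ge0}\big(1-(1-\varepsilon^l)^N\big)}\ge\frac1{1+\eta_N/\ln(1/\varepsilon)}. \tag{4}$$

On the Gaussian channel, a device that falls behind can spend extra energy to catch up. We use the following fact [13]. For each $\gamma>1$ and all large $s$, some lattice in $\mathbb R^s$ has covering radius at most $r=\gamma\sqrt s$, and its nearest-point decoding error under standard Gaussian noise is exponentially small in $s$.

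> **Algorithm 1: Catch-Up Aggregation** (parameters $A>1$ and an integer $L\ge1$; $d=s$)
>
> Each device sets $v_n=\gamma2^{-b}W_n$ and a lag $\ell_n=0$. In each round:
>
> 1. If every $\ell_n<L$, the PS announces a *zoom*. Every device then sets $v_n\leftarrow Av_n$ and $\ell_n\leftarrow\ell_n+1$.
> 2. Each active device sends the lattice point $X_{n,t}$ nearest to $v_n$. It sets $v_n\leftarrow v_n-X_{n,t}$ and $\ell_n\leftarrow0$.
> 3. The PS decodes $\sum_nS_{n,t}X_{n,t}$ as the lattice point nearest to $Y_t$.

Decoding lattice sums is due to [3], and layered lattice refinement appears in [12]. The recursion for $v_n$ is that of control over an erasure link, for which $\varepsilon A^2<1$ is the known second-moment stability condition [11].

**Proposition 1.** *If $P>1$ and $\sum_{l=1}^L\varepsilon^{l-1}A^{2l}<(\sqrt P-1)^2$, then $C_{\rm G}\ge(1-N\varepsilon^L)\log A$.*

*Proof:* See Appendix B.

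### B. Online and Offline Scheduling

The benchmark combines two known ideas: precoding around known defects [14], and matching channel states across time [7], [15].

**Proposition 2.** *For every $N$, the online and offline capacities equal $1-\varepsilon$ on the binary channel. They are at least $\frac{1-\varepsilon}2\log P$ on the Gaussian channel. Output feedback is not needed.*

*Proof:* See Appendix B.

### C. Performance Analysis

**Theorem 2.**

*(a) For fixed $\varepsilon$ and $N\to\infty$,*
$$\ln\frac1\varepsilon-o(1)\ \le\ C_{\rm B}\ln N\ \le\ \ln\frac1\varepsilon+2\ln(1+\sqrt\varepsilon).$$

*(b) For $N\ge2$, $\varepsilon\le1/2$ and $P\ge16$, with universal implied constants,*
$$C_{\rm G}=\Theta\left(\min\Big\{\log P,\ \frac{\log(1/\varepsilon)}{\log N}\log(NP)\Big\}\right).$$

*(c) Let $\varepsilon\to0$ with $N=\varepsilon^{-\nu+o(1)}$ and $P=\varepsilon^{-\alpha+o(1)}$, where $\nu>0$ is not an integer and $\alpha\ge1$. Then*
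$$C_{\rm B}\to\frac1{\lceil\nu\rceil},\qquad \frac{C_{\rm G}}{\frac12\log(1/\varepsilon)}\to1+\frac{\alpha-1}{\lceil\nu\rceil}.$$

*Proof:* See Appendix C.

For example, with $N=10^4$ and $\varepsilon=0.1$, Theorem 1 and (4) place $C_{\rm B}$ between $0.19$ and $0.30$. The online capacity is $0.9$. For $\varepsilon=0.01$ and large $N$, no early code on the binary channel beats retransmission by more than 5%.

Part (c) shows how reliable the scheduler's predictions must be. On the binary channel, a back-off probability of $N^{-1.1}$ costs nothing asymptotically, while $N^{-0.9}$ costs half of the capacity.

## V. The Delay of Online Scheduling

By Proposition 2, a PS could recover the lost capacity by collecting back-off reports and rescheduling before every transmission. On the binary channel without output feedback, this restores a constant rate only after exponentially many rounds.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $R_0\in(0,1-\varepsilon)$. Consider codes for the binary channel with rate at least $R_0$, error probability at most $0.01$, and any $s$. As $N\to\infty$:*

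*(a) the least $T$ for an offline code is $\Theta(\log N)$;*

*(b) the least $T$ for an online code without output feedback is $e^{\Theta(N)}$;*

*(c) no early code exists once $N$ is large, whatever the value of $T$.*

*The implied constants depend only on $\varepsilon$ and $R_0$.*

*Proof:* See Appendix D.

The lower bound in (b) tracks linear checks on $(U,Y)$ to which few devices contribute. Such a check stays sparse when its latest round is deleted, because the devices that backed off in that round are a fresh random sample. This limits how many bits of $U$ the sparse checks can determine.

To cover nonlinear codes, we show that sparse linear checks must account for most of $U$ in every reliable code. That step uses the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [18].

## VI. Conclusions

For exact aggregation with independent back-offs, the two causality obstacles of [1] have different costs. For fixed $\varepsilon$, not knowing the present costs a factor of order $\log N$ in capacity, on the binary channel and on the Gaussian channel at high signal-to-noise ratio. On the binary channel, not knowing the future costs no capacity. Without output feedback, however, it raises the delay from logarithmic to exponential.

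We have not closed the gap $2\ln(1+\sqrt\varepsilon)$ in Theorem 2(a). We have also not proved Theorem 3(b) with output feedback or for the Gaussian channel. Data-dependent back-offs, and learning tasks for which partial sums suffice, lie outside the model.

## Appendix A: Proofs of Lemmas 1 and 2

Unless stated otherwise, information quantities are conditioned on $S$, $\Omega$ and all random sets of devices. We write $h$ for differential entropy on the Gaussian channel and for entropy on the binary channel. Let $h_Z=h(Z_t)$.

### Proof of Lemma 1

For $n\notin\mathcal B$, independence of the updates gives
$$F(\mathcal B\cup\{n\})-F(\mathcal B)=I\big(W_n;Y,U,W_{(\mathcal B\cup\{n\})^c}\big).$$
This increment is nonnegative and nonincreasing in $\mathcal B$. Since $f'(x)$ is the sum over $n$ of the expected increments, $f$ is nondecreasing and concave.

By Fano's inequality,
$$F(\mathcal B)\le\sum_t\big[h(Y_t\mid Y^{t-1},W_{\mathcal B^c})-h_Z\big]+sT\phi ,$$
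which proves the binary bound.

In the Gaussian case, subtract from $Y_t$ the known vector $(1-x)^{-1}\sum_{n\notin\mathcal B}S_{n,t}X_{n,t}$. What remains is
$$Z_t+\sum_n\frac{\mathbf 1\{n\in\mathcal B\}-x}{1-x}\,S_{n,t}X_{n,t}.$$
The set $\mathcal B$ is independent of the execution of the code, so all cross terms have mean zero. The mean squared norm is therefore $s+\frac x{1-x}\sum_n\mathbb E\|S_{n,t}X_{n,t}\|^2$. The Gaussian maximum-entropy bound and Jensen's inequality over $t$ finish the proof. ∎

### Proof of Lemma 2

Put each device in a set $\mathcal A$ independently with probability $x$. Independently assign each member of $\mathcal A$ to $\mathcal B_0$ with probability $\beta_0$, to $\mathcal B_1$ with probability $\beta_1$, and otherwise to neither. Let $\mathcal B=\mathcal B_0\cup\mathcal B_1$ and $u(x)=1-(1-x)^N$. With an independent copy $Z'$ of the noise, define
$$\Delta_t=\sum_{n\in\mathcal B_1}S_{n,t}X_{n,t}+Z'_t,\qquad \Delta=\Delta^T .$$
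Since $U$ is uniform given $W_{\mathcal A^c}$ whenever $\mathcal A\ne\emptyset$,
$$sT\big(f(x)-Ru(x)\big)=\sum_t\big[h(Y_t\mid Y^{t-1},U,W_{\mathcal A^c})-h_Z\big]. \tag{5}$$

*Step 1: replacing the current states.* Define
$$S'_{n,t}=\begin{cases}0,&n\in\mathcal B_0,\\ 1,&n\in\mathcal A\setminus\mathcal B,\\ S_{n,t},&\text{otherwise,}\end{cases}\qquad Y'_t=\sum_nS'_{n,t}X_{n,t}+Z'_t .$$
Because $\beta_0+\varepsilon\beta_1=\varepsilon$, the pairs $(S'_t,Z'_t)$ and $(S_t,Z_t)$ have the same conditional law given $(W,Y^{t-1},S^{t-1},\Omega,\mathcal A)$. In an early code, these conditioning variables determine every $X_{n,t}$. Hence, with all conditioning shown,
$$h(Y_t\mid Y^{t-1},U,W_{\mathcal A^c},\mathcal A,\Omega,S^{t-1},S_t)=h(Y'_t\mid Y^{t-1},U,W_{\mathcal A^c},\mathcal A,\Omega,S^{t-1},S'_t).$$
The left side is the entropy in (5), since neither the assignment within $\mathcal A$ nor the future states affect it.

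On the right side, condition further on $\mathcal B_0$, $\mathcal B_1$, $S$ and $W_{\mathcal B^c}$. Then $Y'_t-\Delta_t$ is known. Returning to our convention, we get
$$h(Y_t\mid Y^{t-1},U,W_{\mathcal A^c})\ge h(\Delta_t\mid Y^{t-1},U,W_{\mathcal B^c}).$$

*Step 2: summing over rounds.* The right side of (5) is thus at least
$$\begin{aligned}h(\Delta\mid Y,U,W_{\mathcal B^c})-Th_Z&=I(W_{\mathcal B};\Delta,Y,U\mid W_{\mathcal B^c})-\mathbb EF(\mathcal B)\\&\ge I(W_{\mathcal B_1};\Delta,Y\mid W_{\mathcal B^c})+\mathbb EF(\mathcal B_0)-\mathbb EF(\mathcal B).\end{aligned}\tag{6}$$
The inequality is the chain rule, applied first to $W_{\mathcal B_1}$ and then to $W_{\mathcal B_0}$.

*Step 3: comparing $\Delta$ with the true output.* The signal part of $\Delta_t$ is a function of $(W_{\mathcal B_1},Y^{t-1})$. Therefore
$$\begin{aligned}I(W_{\mathcal B_1};\Delta,Y\mid W_{\mathcal B^c})&\ge\sum_t\big[h(\Delta_t\mid\Delta^{t-1},Y^{t-1},W_{\mathcal B^c})-h_Z\big]\\&\ge\sum_t\big[h(\Delta_t\mid\Delta^{t-1},Y^{t-1},W_{\mathcal B_1^c})-h_Z\big]\\&=I(W_{\mathcal B_1};\Delta,Y\mid W_{\mathcal B_1^c})-\sum_tI(W_{\mathcal B_1};Y_t\mid\Delta^t,Y^{t-1},W_{\mathcal B_1^c}).\end{aligned}$$
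In each subtracted term, $Y_t$ is a known vector plus $Z_t-Z'_t$. The term is therefore at most $\kappa s$ for each $\mathcal B_1$, and it vanishes if $\mathcal B_1=\emptyset$. Applying Fano's inequality for nonempty $\mathcal B_1$ gives
$$I(W_{\mathcal B_1};\Delta,Y\mid W_{\mathcal B^c})\ge sT\big[f(\beta_1x)-(\phi+\kappa)u(\beta_1x)\big].$$
Combine this with (5), (6) and $u(\beta_1x)\le u(x)$ to obtain (2). ∎

## Appendix B: Proofs of Propositions 1 and 2

### Proof of Proposition 1

Take $s=T\to\infty$. Algorithm 1 maintains $\ell_n\le L$ and $\|v_n\|\le A^{\ell_n}r$.

Suppose device $n$ missed exactly $j-1$ consecutive rounds just before round $t$. Then $\|X_{n,t}\|\le(A^{\min(j,L)}+1)r$. By the ergodic theorem and Minkowski's inequality, its long-run energy per channel use is at most
$$\gamma^2\Big(1+\Big(\sum_{l=1}^L\varepsilon^{l-1}A^{2l}\Big)^{1/2}\Big)^2 .$$
This is below $P$ for $\gamma$ close to one. A device that would exceed its budget stays silent, and this event has vanishing probability. The probability of any lattice decoding error also vanishes.

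A round has no zoom only if some device missed the previous $L$ rounds. Let $m_t$ count the zooms up to round $t$. Then $m_T\ge(1-N\varepsilon^L-o(1))T$ with probability tending to one.

Unrolling the recursion, with $v_n$ at its final value,
$$\gamma2^{-b}\sum_nW_n=\sum_tA^{-m_t}\sum_nS_{n,t}X_{n,t}+A^{-m_T}\sum_nv_n .$$
The PS thus knows $\sum_nW_n$ to within $N\sqrt s\,2^bA^{L-m_T}$. If $b/T$ converges to a number below $(1-N\varepsilon^L)\log A$, this error tends to zero, and rounding is exact. ∎

### Proof of Proposition 2

*Offline code.* Let $\mathbb F=\mathbb F_{2^s}$ contain distinct elements $a_1,\dots,a_T$, and put $u_t=(1,a_t,\dots,a_t^{K-1})$. Any $K$ of these vectors form a basis of $\mathbb F^K$.

A device with at least $K$ active rounds writes its update $W_n\in\mathbb F^K$ as $\sum_tX_{n,t}u_t$, using only those rounds. If every device can do so, then $\sum_tY_tu_t=\sum_nW_n$. For $K=\lceil R_0T\rceil$ with $R_0<1-\varepsilon$, Hoeffding's inequality bounds the error probability by
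$$Ne^{-2(1-\varepsilon-R_0)^2T}. \tag{7}$$

*Online code.* Choose $\gamma>0$ with $(1-\gamma)(1-\varepsilon)>R_0$. Make a list containing $\lfloor(1-\gamma)T\Pr(S_t=\sigma)\rfloor$ copies of each pattern $\sigma\in\{0,1\}^N$. Prepare the offline code for this list. In round $t$, execute an unused entry with pattern $S_t$, if one remains.

Each device is active in at least $(1-\gamma)(1-\varepsilon)T-2^N$ entries. By Chebyshev's inequality, some entry is left unused with probability at most
$$\frac{\big(2/\min\{\varepsilon,1-\varepsilon\}\big)^N}{\gamma^2T}. \tag{8}$$
Rate $R_0$ is therefore achievable. For the converse, give the PS all updates but one, which leaves an erasure channel of capacity $1-\varepsilon$.

*Gaussian channel.* We use the nested lattice codes of [3]. For any rate below $\frac12\log P$ and large $s$, they let the PS decode the sum of the transmitted messages with vanishing error and energy at most $sP$ per codeword. The messages are vectors over a prime field $\mathbb F_q$, where $q\to\infty$ with $s$.

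Run the above codes over $\mathbb F_q$. To obtain integer sums, pad each entry with $\lceil\log N\rceil$ leading zeros, concatenate the entries, and expand the result in base $\lfloor q/N\rfloor$. Digit sums then do not wrap around. The overhead vanishes as $b,q\to\infty$. ∎

## Appendix C: Proof of Theorem 2

*Part (a)* follows from (4) and Theorem 1.

*Part (b).* The upper bound follows from Theorem 1 and the single-device cut-set bound $\frac12\log(1+P)$. For the lower bound, the expression in (b) is at most
$$\log\min\{P,1/\varepsilon\}+\log P\cdot\min\Big\{1,\frac{\log(1/\varepsilon)}{\log N}\Big\}.$$
It suffices to achieve a constant fraction of each term. Let $P'=(\sqrt P-1)^2\ge9P/16$.

Letting $L\to\infty$ in Proposition 1 gives $C_{\rm G}\ge-\frac12\log(\varepsilon+1/P')$. This handles the first term, because $\varepsilon+1/P'$ is at most both $11/18$ and $3/\min\{P,1/\varepsilon\}$.

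Next take $L=\lceil\log(2N)/\log(1/\varepsilon)\rceil$ and $A^{2L}=P'/3$. Then $C_{\rm G}\ge\log(P'/3)/(4L)$, which handles the second term.

*Part (c).* Let $L=\lceil\nu\rceil$, so that $N\varepsilon^L\to0$. The sum in (4) is at most $L+N\varepsilon^L/(1-\varepsilon)$, which gives the binary lower bound. For the Gaussian lower bound, take $A^2=\varepsilon^{-a}$ with $0<a<1+(\alpha-1)/L$. Each term $\varepsilon^{-1-(a-1)l}$ in Proposition 1 is then $o(P)$.

For the converse, we may assume $R>\phi+\kappa$. Use Lemma 2 with $\beta_1=1/2$ at the points
$$x_i=\frac{\ln(1/\varepsilon)}N\Big(\frac2\varepsilon\Big)^{L-1-i},\qquad i=0,\dots,L-1 .$$
Since $\nu>L-1$, we have $x_0\to0$. Also $1-(1-x_i)^N\ge1-\varepsilon$. Concavity gives $f((1+\varepsilon)x_i/2)-f(x_i/2)\le\varepsilon f(x_0)$. Summing (2) over $i$ therefore yields
$$(1+L\varepsilon)f(x_0)\ge L(1-\varepsilon)(R-\phi-\kappa).$$
By Lemma 1, $f(x_0)-\phi$ is at most $1$ on the binary channel, and at most $\frac12(\alpha+L-1+o(1))\log(1/\varepsilon)$ on the Gaussian channel. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

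## Appendix D: Proof of Theorem 3

The upper bounds on $T$ follow from (7) and (8). If $N\varepsilon^T\ge1$, then with probability at least $1-1/e$ some device is never active. On that event the decoder errs with probability at least $1/2$. This proves (a).

For $\delta\le0.01$ we have $\phi\le R/8$. Then (3) gives $R(7\eta_N-\Gamma)\le8\Gamma$, which proves (c).

It remains to prove the lower bound in (b). Fix a value of $\Omega$ for which the error probability is at most $0.01$. Then
$$H(U\mid Y,S)\le k/8,\qquad m:=k+sT\le2k/R_0. \tag{9}$$

### A. A Sampling Lemma

Call a function $r$ on the subspaces of a finite vector space a *rank function* if $r(0)=0$ and
$$r(Q+Q')+r(Q\cap Q')\le r(Q)+r(Q')\quad\text{for all }Q,Q',$$
$$0\le r(Q')-r(Q)\le\dim Q'-\dim Q\quad\text{for }Q\subseteq Q'.$$
The next lemma is an analogue of Karger's matroid sampling theorem [16].

**Lemma 3.** *Let $r_1,\dots,r_N$ be rank functions on $V$, and let $0<\theta\le N$. Suppose $\sum_nr_n(Q)\ge\theta\dim Q$ for all $Q$. If $\mathcal E$ contains each index independently with probability $\varepsilon$, then*
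$$\mathbb E\max_Q\Big[\frac{\varepsilon\theta}8\dim Q-\sum_{n\in\mathcal E}r_n(Q)\Big]\le4e^{-\varepsilon\theta/8}\dim V .$$

*Proof:* The maximum is convex in the multiplicity of each index. On the integers, a convex function lies above the line through its values at $0$ and $1$. Replacing each Bernoulli multiplicity by a Poisson one of mean $\varepsilon$ therefore cannot decrease the expectation. So we may build $\mathcal E$ as a multiset, by adding a Poisson$(\varepsilon N)$ number of independent uniform indices.

For the current multiset and each integer $j\ge0$, let
$$J_j(Q)=j\dim Q-\sum_{n\in\mathcal E}r_n(Q).$$
Let $D_j$ be its maximum, attained at $Q_j$. Then $D_0=0$ and $D_j-D_{j-1}\le\dim Q_j$.

We claim that adding index $n$ lowers $D_{j+1}$ by at least $r_n(Q_j)$. Take any $Q$, and put $e=\dim Q_j-\dim(Q\cap Q_j)$. Supermodularity of $J_j$ gives $J_j(Q+Q_j)\ge J_j(Q)$, and hence $D_{j+1}\ge J_{j+1}(Q)+e$. Also $r_n(Q)\ge r_n(Q_j)-e$. Thus
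$$J_{j+1}(Q)-r_n(Q)\le D_{j+1}-r_n(Q_j),$$
which proves the claim.

The potential $\Phi=\sum_{j\ge1}2^{-j}D_j$ starts at $2\dim V$. One uniform index lowers it in expectation by at least
$$\frac\theta N\sum_{j\ge1}2^{-j-1}(D_j-D_{j-1})=\frac{\theta}{4N}\Phi .$$
At the end, therefore, $\mathbb E\Phi\le2e^{-\varepsilon\theta/4}\dim V$. Finally, use $D_j\le2^j\Phi$ with $j=\lceil\varepsilon\theta/8\rceil$. ∎

### B. Sparse Checks

Given $S$, the vectors
$$\zeta_n=(W_n,S_{n,1}X_{n,1},\dots,S_{n,T}X_{n,T})\in\mathbb F_2^m$$
are independent, because there is no output feedback. Their sum is $(U,Y)$.

Let $V_t$ be the space of linear functionals of the first $k+st$ coordinates. Let $\mathcal Y\subseteq V_T$ consist of the functionals that ignore the first $k$ coordinates.

For a subspace $Q\subseteq V_T$, let $r_n(Q)$ be the entropy of $(v(\zeta_n))_{v\in Q}$ for the given realization of $S$. This is a rank function. Since the code is online, its restriction to $V_t$ depends only on $S^t$.

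For $\theta>0$, define
$$g_t(\theta)=\max_{Q\subseteq V_t}\Big[\dim Q-\frac1\theta\sum_nr_n(Q)\Big].$$
The objective is supermodular, so it has a largest maximizer $\Lambda_t(\theta)$. This is the principal partition construction [17], applied to subspaces. It has four properties.

1. For $\Lambda_t(\theta)\subseteq Q\subseteq V_t$, optimality gives
$$\sum_n\big[r_n(Q)-r_n(\Lambda_t(\theta))\big]\ge\theta\big(\dim Q-\dim\Lambda_t(\theta)\big). \tag{10}$$
2. If $t\le t'$ and $\theta\le\theta'$, then $\Lambda_t(\theta)\subseteq\Lambda_{t'}(\theta')$. Indeed, by supermodularity, adding the first space to the second does not lower the second's objective.
3. We have $0\le g_t\le m$, and $g_0(\theta)=0$ for $\theta\le N$.
4. The function $\theta g_T(\theta)$ is continuous and piecewise linear, with slope $\dim\Lambda_T(\theta)$.

The number of dimensions of $U$ covered by sparse checks is
$$\psi(\theta)=\dim\Lambda_T(\theta)-\dim\big(\Lambda_T(\theta)\cap\mathcal Y\big).$$

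**Lemma 4.** *For $1<\lambda\le\varepsilon N/16$,*
$$\int_{N/\lambda}^N\mathbb E\psi(\theta)\,\frac{d\theta}\theta\le m\Big(1+\ln\frac{16}\varepsilon\Big)+4mTe^{-\varepsilon N/(8\lambda)}\ln\lambda .$$

*Proof:* Fix $\theta\in[N/\lambda,N]$ and a round $t$. Put
$$\theta'=\varepsilon\theta/16\ge1,\qquad M=\Lambda_{t-1}(\theta),\qquad \Lambda=\Lambda_t(\theta').$$
Let $\tau:V_t\to V_{t-1}$ delete the coefficients of round $t$. Set $Q=\tau\Lambda$, $\Lambda^\circ=\Lambda\cap\tau^{-1}M$ and
$$e_t=\dim\Lambda-\dim\Lambda^\circ=\dim(Q+M)-\dim M .$$

We first show that $e_t$ is small. Let $\mathcal E=\{n:S_{n,t}=0\}$. For $n\in\mathcal E$ we have $v(\zeta_n)=(\tau v)(\zeta_n)$ for all $v\in V_t$, so
$$r_n(\Lambda)-r_n(\Lambda^\circ)=r_n(Q)-r_n(Q\cap M)\ge r_n(Q+M)-r_n(M).$$
For all other $n$, the left side is nonnegative. Optimality of $\Lambda$ therefore gives
$$\theta'e_t\ge\sum_{n\in\mathcal E}\big[r_n(Q+M)-r_n(M)\big]. \tag{11}$$

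The functions $r_n(\cdot)-r_n(M)$ are rank functions on $V_{t-1}/M$. They depend only on $S^{t-1}$, so they are independent of $\mathcal E$. By (10), Lemma 3 applies to them. By (11), the maximum in Lemma 3 is at least $2\theta'e_t-\theta'e_t\ge e_t$. Hence
$$\mathbb Ee_t\le4me^{-\varepsilon\theta/8}.$$

Now let $\Pi_t=\{v-\tau v:v\in\Lambda^\circ\}$. These functionals involve only round $t$, and they lie in $\Lambda+M\subseteq\Lambda_T(\theta)$. Moreover,
$$\dim\Pi_t\ge\dim\Lambda-\dim(\Lambda\cap V_{t-1})-e_t\ge g_t(\theta')-g_{t-1}(\theta')-e_t .$$
The last step uses $\Lambda\cap V_{t-1}$ as a candidate in the definition of $g_{t-1}(\theta')$.

The spaces $\Pi_t$ form a direct sum inside $\Lambda_T(\theta)\cap\mathcal Y$. Summing over $t$ and using properties 3 and 4, we get, for almost every $\theta$,
$$\psi(\theta)\le\theta g_T'(\theta)+g_T(\theta)-g_T(\varepsilon\theta/16)+\sum_te_t .$$
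Integrate against $d\theta/\theta$, use $0\le g_T\le m$, and take expectations. ∎

### C. Reliable Codes Have Sparse Checks

For distributions $\mu,\mu'$ on a binary vector space, the entropic Ruzsa distance is
$$\mathsf d(\mu,\mu')=H(\mu*\mu')-\tfrac12H(\mu)-\tfrac12H(\mu').$$
It is nonnegative and symmetric, and it satisfies the triangle inequality. We use [18, Theorem 1.8]: *for any $\mu,\mu'$ there is a subspace $K$ whose uniform distribution $\mathsf u_K$ satisfies*
$$\mathsf d(\mu,\mathsf u_K)+\mathsf d(\mu',\mathsf u_K)\le11\,\mathsf d(\mu,\mu'). \tag{12}$$

**Lemma 5.** *For each $\lambda>1$ there is $N_0=N_0(\lambda,R_0)$ such that $\mathbb E\psi(\theta)\ge3k/4$ whenever $N\ge N_0$ and $\theta\ge N/\lambda$.*

*Proof:* Fix the realization of $S$, and let $G=\Lambda_T(\theta)^\perp\subseteq\mathbb F_2^m$. Write $\zeta_n=c_n+\xi_n$, where $c_n$ is a fixed representative of the coset of $\zeta_n$ and $\xi_n\in G$. Given $c=(c_n)_n$, the $\xi_n$ are independent. We show that their sum is nearly uniform on $G$.

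Define a random distribution $\mu$ on $G$ as follows. Choose $n$ uniformly, draw $c_n$, and let $\mu$ be the conditional law of $\xi_n$. For every subspace $K\subseteq G$, (10) with $Q=K^\perp$ gives
$$\mathbb EH(\mu\bmod K)\ge(\dim G-\dim K)/\lambda. \tag{13}$$

Let $\mu_j$ be the convolution of $2^j$ independent copies of $\mu$. The numbers $\mathbb EH(\mu_j)$ are nondecreasing and lie in $[0,m]$. For any integer $J\ge1$, some $0\le j<J$ therefore satisfies
$$\mathbb E\,\mathsf d(\mu_j,\mu_j')=\mathbb EH(\mu_{j+1})-\mathbb EH(\mu_j)\le m/J ,$$
where $\mu_j'$ is an independent copy of $\mu_j$.

Fix a distribution $\mu^\circ$ with $\mathbb E\,\mathsf d(\mu^\circ,\mu_j)\le m/J$. The triangle inequality gives $\mathsf d(\mu^\circ,\mu^\circ)\le2m/J$. By (12), some $K\subseteq G$ has $\mathsf d(\mu^\circ,\mathsf u_K)\le11m/J$. Hence $\mathbb E\,\mathsf d(\mu_j,\mathsf u_K)\le12m/J$.

For any distribution $\rho$,
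$$2\,\mathsf d(\rho,\mathsf u_K)=2H(\rho\bmod K)+\dim K-H(\rho),\qquad H(\rho)\le H(\rho\bmod K)+\dim K .$$
So both $H(\rho\bmod K)$ and $\dim K-H(\rho)$ are at most $2\,\mathsf d(\rho,\mathsf u_K)$. Convolution does not decrease entropy, so (13) also holds for $\mu_j$. Together these give
$$\dim G-\mathbb EH(\mu_j)\le24(\lambda+1)m/J .$$

The $2^j$ sampled devices are distinct except with probability at most $4^J/N$. When they are distinct, adding the remaining devices does not decrease the entropy. Therefore
$$H\Big(\sum_n\xi_n\,\Big|\,c\Big)\ge\dim G-m\Big(\frac{24(\lambda+1)}J+\frac{4^J}N\Big)\ge\dim G-\frac k8 .$$
By (9), the last step holds for a suitable $J$ and all $N\ge N_0$, both depending only on $\lambda$ and $R_0$.

The vectors of $G$ whose last $sT$ coordinates vanish form the space $(\Lambda_T(\theta)+\mathcal Y)^\perp$. Its dimension is $k-\psi(\theta)$. Thus $H(Y\mid c)\le\dim G-k+\psi(\theta)$, and
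$$H(U\mid Y)\ge H(U,Y\mid c)-H(Y\mid c)\ge\tfrac78k-\psi(\theta).$$
Average over $S$ and use (9). ∎

### D. Completion of the Proof

Choose $\lambda$ by $\ln\lambda=\frac8{R_0}\big(1+\ln\frac{16}\varepsilon\big)$. For large $N$, Lemmas 4 and 5 and the bound $m\le2k/R_0$ give
$$\frac34\le\frac14+\frac{8T}{R_0}e^{-\varepsilon N/(8\lambda)} .$$
Hence $T\ge\frac{R_0}{16}e^{\varepsilon N/(8\lambda)}$, which proves (b). ∎
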